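# MINIMAX DENSITY ESTIMATION WITH BIASED DATA WHEN THE STRATA ARE UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ is drawn from a density proportional to $wf$ on $[0,1]^d$, where $\log f$ is Hölder continuous of order $\alpha\le1$. The weight $w$ is unknown. It is only assumed to take at most $L\ge2$ values in a given interval $[1,B]$, on unknown strata. We show that $f$ can be estimated consistently for every such measurable weight. If $w$ changes its value at most $J$ times along each line parallel to an axis, uniformly consistent estimation is possible if and only if $J^d=o(n^{(2L-1)/(2L-2)})$. The bias can therefore be removed even when the weight has many more pieces than there are observations. For $d=1$ and cutpoints at least $1/J$ apart, we find the order of the minimax sup-norm risk for every $J$, provided that $L=2$ or $\alpha\ge(L-1)/(2L-1)$. For $d=1$ and $L=2$ with no spacing condition, we find it up to a logarithmic factor.

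*Key words and phrases:* Selection biased data, unknown weight function, stratified selection, minimax risk, finite mixture, moment matching.

## 1. Introduction

Suppose that $X_1,\ldots,X_n$ are independent observations on $[0,1]^d$ with density

$$g(t)=w(t)f(t)/\mu,\qquad \mu=\int wf, \tag{1.1}$$

and that the population density $f$ is to be estimated. For a known weight $w$, kernel estimates were introduced by Bhattacharyya *et al.* (1988) and Jones (1991). Wu and Mao (1996) found the minimax kernels at a point and showed how they change at a jump of $w$. Efromovich (2004) obtained sharp constants for the integrated squared error.

These results require $w$ to be known, since (1.1) determines only the product $wf$. Work on unknown weights has brought in other information. Hedges (1992), Dear and Begg (1992) and Sun and Woodroofe (1997) take $f$ to be parametric. Gilbert *et al.* (1999) use several samples, and Lloyd and Jones (2000) use recaptures. Without such information one usually settles for bounds, as in Miratrix *et al.* (2018).

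This paper asks when a single sample is enough, with $f$ nonparametric. We consider stratified selection: the sample space is divided into at most $L$ strata, each with its own selection probability. Neither the strata nor the probabilities are known, the observations carry no labels, and a stratum may consist of very many pieces.

There are three main findings. First, $f$ can be estimated consistently whatever the measurable strata are. Second, there is a sharp limit to the fragmentation that can be tolerated uniformly. On the line, the number of cutpoints must be $o(n^{3/2})$ for two strata, $o(n^{5/4})$ for three, and $o(n^{1+1/(2L-2)})$ in general. Third, on the line we obtain minimax rates below this limit, under the restrictions stated in the abstract.

The closest models that we know of come from other fields. Regression with a smooth part plus a step function has been treated by detecting the jumps; see Pein (2021) and the references there. In magnetic resonance imaging, a smooth field is estimated from its product with a few tissue intensities (Wells *et al.* (1996), Sled *et al.* (1998)). Those papers develop algorithms rather than minimax bounds. Near our limit most pieces contain no observation, so neither jump detection nor segmentation is available.

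Several of our tools are borrowed. The number $2L-1$ is the number of moments that determine a law with $L$ atoms, and it governs the rates for finite mixtures (Heinrich and Kahn (2018), Wu and Yang (2020)). Lower bounds from matched moments and rare coincidences appear in Raskhodnikova *et al.* (2009). The construction of estimates from tests goes back to Le Cam (1973) and Birgé (1983).

What is particular to (1.1) is that the proportions of the strata vary arbitrarily from place to place and may vanish, so the local mixtures cannot be followed atom by atom. We use a connectedness argument in place of such tracking. For the lower bound in every dimension we construct two Markov chains, one on fixed levels and one on moving levels, whose joint moments agree up to order $2L-2$.

Section 2 describes the estimates, and Section 3 states the main theorems. Section 4 compares the rates for different families of weights. The proofs are given in Section 5.

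## 2. Preliminary results

The constants $0<\alpha\le1$, $C>0$, $B>1$ and the integer $L\ge2$ are fixed and known. We write $|\cdot|$ for the maximum norm on $\mathbb R^d$ and put

$$k=2L-1.$$

The letters $c$ and $K$ denote positive constants which depend only on $d,\alpha,C,B,L$ and may change from line to line.

ASSUMPTION A. The density $f$ belongs to the family $\mathcal F$ of positive densities on $[0,1]^d$ such that $|\log f(s)-\log f(t)|\le C|s-t|^\alpha$ for all $s,t$.

ASSUMPTION B. The weight $w$ belongs to the family $\mathcal W$ of measurable functions from $[0,1]^d$ to $[1,B]$ that take at most $L$ values.

Assumption A is global. Under a condition at one point only, as in Wu and Mao (1996), $f$ could absorb the jumps of $w$ elsewhere.

Let $\mathcal W(J)$ consist of the $w\in\mathcal W$ that change value at most $J$ times along each line parallel to an axis. For $d=1$ and real $J\ge1$, let $\mathcal W_s(J)$ consist of the step functions in $\mathcal W$ whose cutpoints are at least $1/J$ apart. For $\mathcal V\subset\mathcal W$ define

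$$R_n^{\infty}(\mathcal V)=\inf_{\hat f}\ \sup_{f\in\mathcal F,\,w\in\mathcal V}\big(E\|\hat f-f\|_\infty^2\big)^{1/2},$$

where the infimum is over all estimates. Define $R_n^1$ in the same way with the $L_1$-norm, and $R_n^x$ with the error at a fixed point $x$. Both are at most $R_n^\infty$. By Jensen's inequality, allowing randomized estimates does not change these risks.

**Candidates and signatures.** A *candidate* is a pair $(f',V')$, where $f'\in\mathcal F$ and $V'$ is a nonempty subset of $[1/B,B]$ with at most $L$ points. The true candidate is $(f,V)$, where $V$ is the set of values of $w/\mu$. Every $f'\in\mathcal F$ lies between $e^{-C}$ and $e^C$. Hence all products $f'(t)v'$ lie in $\mathcal Y=[1/H,H]$, where $H=Be^C$.

Given a dyadic *resolution* $\ell$, divide $[0,1]^d$ into cubic blocks $I$ with side $\ell$ and centres $t_I$, and put

$$\rho=HC\ell^\alpha. \tag{2.1}$$

Fix a $\rho$-net of $\mathcal Y$ with at most $1+H/\rho$ points. The *signature* of $(f',V')$ on $I$ is obtained by rounding the points $f'(t_I)v'$, $v'\in V'$, to this net. Since $|f'(t)v'-f'(t_I)v'|\le\rho$ on $I$, every value of $g$ on $I$ is within $2\rho$ of the true signature.

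Call two nonempty subsets $S,S'$ of the net, each with at most $L$ points, *opposed* if $|s-s'|\ge6\rho$ for all $s\in S$ and $s'\in S'$. On each block we shall test each opposed pair and declare one member the winner. A candidate is *undefeated* at resolution $\ell$ if, on every block, its signature wins all the tests in which it takes part. There are at most $\ell^{-d}(1+H/\rho)^L$ such tests.

LEMMA 2.1. *If $(f,V)$ and $(f',V')$ are both undefeated at resolution $\ell$, then $\|f'-f\|_\infty\le K\rho$.*

Our estimates are densities of undefeated candidates. The tests have finitely many possible outcomes, so a choice of candidate can be fixed in advance for each outcome.

**The tests.** Let $S,S'$ be opposed, and list $S\cup S'$ in increasing order. Let $m$ be the number of gaps whose endpoints belong to different sets, so that $1\le m\le k$. In these gaps choose *separating points* $r_1<\cdots<r_m$, each at least $3\rho$ from both endpoints of its gap.

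LEMMA 2.2. *Let $\nu>0$, and let $Z_1,\ldots,Z_m$ be independent Poisson variables with mean $\nu y$, where $y\in\mathcal Y$ is unknown. There is a statistic $T(Z_1,\ldots,Z_m)$ with $ET^2\le K$ and mean $Q(y)=\prod_{i=1}^m q_i(y)$, where $q_i(r_i)=0$ and, on $\mathcal Y$,*

$$|q_i|\le K,\qquad 0\le q_i'\le K\sqrt\nu,\qquad |q_i(y)|\ge c\min\{1,\sqrt\nu\,|y-r_i|\}.$$

*If $\nu\le1$, then $q_i(y)=\sqrt\nu\,(y-r_i)$.*

The function $Q$ changes sign exactly at the separating points. After replacing $T$ by $-T$ if necessary, we have

$$Q(y)\ge c\min\{1,\nu\rho^2\}^{m/2}\quad\text{if }\operatorname{dist}(y,S)\le2\rho, \tag{2.2}$$

and the same bound holds for $-Q(y)$ if $\operatorname{dist}(y,S')\le2\rho$.

To obtain Poisson counts, keep a Poisson number of the observations, with mean $n/2$, and distribute them at random among $k$ groups. The sample is too small for this with probability at most $e^{-n/6}$, in which case we put $\hat f\equiv1$. This event is negligible in all bounds below. We may thus work with $k$ independent Poisson processes of intensity $n'g$, where $n'=n/(2k)$. Applied to the counts in a bin of volume $\nu/n'$, the statistic $T$ has mean $Q(\bar g)$, where $\bar g$ is the average of $g$ over the bin.

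The bins are combined with the function $\phi(u)=\operatorname{sign}(u)\log(1+|u|+u^2/2)$ of Catoni (2012).

LEMMA 2.3. *Let $U_1,\ldots,U_M$ satisfy $EU_i^2\le K_0$ and $M^{-1}\sum EU_i\ge\sigma>0$. Suppose that the variables with odd indices are independent, and likewise those with even indices. Then*

$$P\Big\{\sum_i\phi(\sigma U_i/K_0)\le0\Big\}\le\exp\{-M\sigma^2/(4K_0)\}.$$

In every test below, $S$ wins if a sum of this form is positive, and $S'$ wins otherwise. Since $\phi$ is odd, it is enough to bound the error probability when $S$ is the true signature.

## 3. Minimax risks

For dyadic $\delta$, let $w_\delta$ be the function obtained by averaging $w$ over the dyadic cubes of side $\delta$.

THEOREM 3.1. *Let $d\ge1$.*

(a) *Let $\delta_n$ be dyadic, with $n\delta_n^d\le1$ and $n^k\delta_n^{d(k-1)}\to\infty$. There are estimates $\hat f_n$ such that $E_{f_n,w_n}\|\hat f_n-f_n\|_\infty^2\to0$ for all sequences $f_n\in\mathcal F$ and $w_n\in\mathcal W$ satisfying*

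$$\int|w_n-(w_n)_{\delta_n}|\to0. \tag{3.1}$$

*In particular, $\hat f_n$ is consistent for every fixed $f\in\mathcal F$ and $w\in\mathcal W$.*

(b) *Each of $R_n^x(\mathcal W(J_n))$, $R_n^1(\mathcal W(J_n))$ and $R_n^\infty(\mathcal W(J_n))$ tends to zero if and only if*

$$J_n^d=o\big(n^{(2L-1)/(2L-2)}\big). \tag{3.2}$$

*Remark 3.1.* Among $J^d\ge n$ equal cells, the expected number containing $k$ observations is of order $n^k/J^{d(k-1)}$. Condition (3.2) says that this number tends to infinity. More smoothness of $f$ would not help, since the lower bound uses just two fixed analytic densities.

*Remark 3.2.* The bound on the number of values of $w$ is essential. Let $d=1$, $f(t)\propto e^{at}$ and $w(t)\propto\exp(-a\lfloor Jt\rfloor/J)$, with $a>0$ small. Then $g=1+O(a/J)$. If $J\ge\sqrt n$, this density cannot be distinguished consistently from the uniform one.

We next give the rates on the line. Put $N=n^k/J^{k-1}$ and

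$$\psi_n(J)=\min\bigg\{1,\ \Big(\frac{\log n}{n}\Big)^{\alpha/(2\alpha+1)}+\Big(\frac{\log(e+N)}{N}\Big)^{\alpha/(2k\alpha+1)}\bigg\}. \tag{3.3}$$

Let $\psi_n^0(J)$ be the same expression with both logarithms replaced by one.

THEOREM 3.2. *Let $d=1$. For all sufficiently large $n$, uniformly in $J\ge1$, the following hold.*

(a) *$R_n^\infty(\mathcal W_s(J))\ge c\psi_n(J)$. Both $R_n^x(\mathcal W_s(J))$ and $R_n^1(\mathcal W_s(J))$ are at least $c\psi_n^0(J)$.*

(b) *If $L=2$ or $\alpha\ge(L-1)/(2L-1)$, then $R_n^\infty(\mathcal W_s(J))\le K\psi_n(J)$.*

The condition in (b) holds for every $L$ when $\alpha\ge1/2$, and so includes the Lipschitz case. The problem becomes harder when the cutpoints may cluster.

THEOREM 3.3. *Let $d=1$ and $L=2$, and let $R_n$ be any of the three risks. For all sufficiently large $n$, uniformly in the integer $J\ge1$,*

$$c\min\Big\{1,\frac{J^{2/3}}{n}\Big\}^{\alpha/(2\alpha+1)}\le R_n(\mathcal W(J))\le K\Big(\frac{J^{2/3}(\log n)^{1/3}+\log n}{n}\Big)^{\alpha/(2\alpha+1)}. \tag{3.4}$$

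*Remark 3.3.* We do not know whether the restriction on $\alpha$ in Theorem 3.2(b) is needed for $L\ge3$. Nor do we determine the rate for $L\ge3$ without spacing, or the exact logarithmic factors outside the sup-norm case of Theorem 3.2. No claim of computational efficiency is made for the estimates.

## 4. Comparison of weight families

Let $d=1$, $\alpha=1$ and $J=n^\gamma$. By Theorems 3.2 and 3.3, the risks in Table 1 are of order $n^{-\kappa}$ up to logarithmic factors. Below the limit (3.2), spaced cutpoints give

$$\kappa=\min\Big\{\frac13,\ \frac{k-(k-1)\gamma}{2k+1}\Big\},$$

while two strata with unrestricted cutpoints give $\kappa=(3-2\gamma)/9$.

Table 1. The exponent $\kappa$ when $\alpha=1$ and $J=n^\gamma$.

| Family | $\gamma=1/3$ | $\gamma=1/2$ | $\gamma=1$ | $\gamma=1.1$ | Limit for $\gamma$ |
|---|---|---|---|---|---|
| $\mathcal W_s(J)$, $L=2$ | 0.333 | 0.286 | 0.143 | 0.114 | 3/2 |
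| $\mathcal W_s(J)$, $L=3$ | 0.333 | 0.273 | 0.091 | 0.055 | 5/4 |
| $\mathcal W_s(J)$, $L=5$ | 0.333 | 0.263 | 0.053 | 0.011 | 9/8 |
| $\mathcal W(J)$, $L=2$ | 0.259 | 0.222 | 0.111 | 0.089 | 3/2 |

A direct sample gives $\kappa=1/3$. With spaced cutpoints and $J\le n^{1/3}$, the first term of (3.3) dominates, so ignorance of the weight costs only a constant factor in sup-norm. Clustering of the cutpoints slows the rate but does not move the limit of consistency.

## 5. Proofs

PROOF OF LEMMA 2.1. The two signatures cannot be opposed on any block, since one of them would then have lost a test. Hence, for every $t$, there are $v\in V$ and $v'\in V'$ with $|f(t)v-f'(t)v'|\le10\rho$. Dividing by $f(t)v'\ge1/H$ gives

$$|f'(t)/f(t)-v/v'|\le10H\rho.$$

The range of $f'/f$ is therefore covered by $L^2$ intervals of length $20H\rho$. This range is an interval, by continuity. It contains 1, because both functions are densities. Thus $|f'/f-1|\le20L^2H\rho$. □

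PROOF OF LEMMA 2.2. By independence it suffices to construct one factor, for a point $r$ and a count $Z$. If $\nu\le1$, take $(Z-\nu r)/\sqrt\nu$. Its mean is $\sqrt\nu(y-r)$ and its second moment is at most $H+H^2$.

If $\nu>1$, put $z=\lfloor\nu r\rfloor$ and take $1_{[Z>z]}-P_r(Z>z)$. Its mean $q$ satisfies $q(r)=0$ and $q'(y)=\nu P_y(Z=z)$. Stirling's formula gives $P_y(Z=z)\le K/\sqrt\nu$ and $P_r(Z=z)\ge c/\sqrt\nu$. Moreover, on $\mathcal Y$,

$$\log\frac{P_y(Z=z)}{P_r(Z=z)}=z\log\frac yr-\nu(y-r)\ge-K\nu(y-r)^2-K.$$

Hence $q'(y)\ge c\sqrt\nu$ for $|y-r|\le\nu^{-1/2}$. Since $q$ is increasing, the lower bound on $|q|$ follows. □

PROOF OF LEMMA 2.3. We have $e^{-\phi(u)}\le1-u+u^2/2$ for all real $u$. Put $\phi_i=\phi(\sigma U_i/K_0)$. By Markov's inequality, and the Cauchy–Schwarz inequality applied to the odd and even terms, the probability is at most

$$Ee^{-\sum\phi_i/2}\le\prod_i(Ee^{-\phi_i})^{1/2}\le\exp\Big\{\frac12\sum_i\Big(-\frac{\sigma EU_i}{K_0}+\frac{\sigma^2}{2K_0}\Big)\Big\}\le e^{-M\sigma^2/(4K_0)}.\qquad\square$$

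PROOF OF THEOREM 3.1(a) AND OF SUFFICIENCY IN (b). Write $\delta=\delta_n$ and $\nu=n'\delta^d\le1$. For every dyadic resolution $\ell\ge\delta$, divide each block into $M=(\ell/\delta)^d$ bins. Let $U_i$ be the statistic $T$ of the $i$th bin, and run the tests with $\sigma=(\nu\rho^2)^{m/2}/2$. Choose a candidate that is undefeated at as long an initial segment of the resolutions $1/2,1/4,\ldots,\delta$ as possible. Let $\hat f_n$ be its density.

Fix $\ell$, and let $S$ be the true signature on $I$. Here $Q(y)=\pm\nu^{m/2}\prod(y-r_i)$. Thus $Q(g(t))\ge2\sigma$ on $I$, and $|Q'|\le K\nu^{m/2}$. It follows that

$$M^{-1}\sum_iEU_i\ge2\sigma-K\nu^{m/2}\ell^{-d}\int|g-g_\delta|.$$

By Assumption A and (3.1),

$$\int|g-g_\delta|\le K\Big(\delta^\alpha+\int|w_n-(w_n)_\delta|\Big)\to0.$$

So the average of the means is at least $\sigma$ for large $n$. Also $M\sigma^2$ is at least a fixed multiple of $\delta^{-d}\nu^k$, which tends to infinity.

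By Lemma 2.3, with probability tending to one the true candidate is undefeated at all resolutions down to $\ell$. The chosen candidate is then undefeated at $\ell$ too, and Lemma 2.1 gives $\|\hat f_n-f_n\|_\infty\le K\ell^\alpha$. Since $\ell$ is arbitrary and the loss is bounded, the risk tends to zero. For fixed $w$, (3.1) holds by the martingale convergence theorem. This proves (a).

Now let $w\in\mathcal W(J)$. Draw two independent uniform points from a randomly chosen bin, and pass from one to the other by changing one coordinate at a time. Each step changes $w$ with probability at most $J\delta$. Hence $\int|w-w_\delta|\le dBJ\delta$. Under (3.2) we can choose $\delta_n$ as in (a) with $J_n\delta_n\to0$, and sufficiency follows. □

PROOF OF THE UPPER BOUNDS IN THEOREMS 3.2 AND 3.3. Let $\psi$ be the rate to be proved, and let $A$ be a large constant. Generic constants will not depend on $A$ until it is fixed. We may assume that $A\psi$ is small, since otherwise $\hat f\equiv1$ suffices. Choose a dyadic $\ell$ with $A\psi\le\rho\le2A\psi$. In the setting of Theorem 3.2, (2.1) and (3.3) give

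$$\min\{n\ell\rho^2,\ N\ell\rho^{2k}\}\ge cA^2\log(e/\rho). \tag{5.1}$$

In the setting of Theorem 3.3 we have instead

$$\min\{n\ell\rho^2,\ (n\ell\rho^2)^3/J^2\}\ge cA^2\log(e/\rho). \tag{5.2}$$

We shall construct tests to which Lemma 2.3 applies with $M\sigma^2\ge cA^2\log(e/\rho)$. For large $A$, a union bound then shows that the true candidate is undefeated with probability at least $1-\rho^2$. Take for $\hat f$ the density of an undefeated candidate, or $\hat f\equiv1$ if there is none. Lemma 2.1 gives the required risk bound.

*Case 1: spaced cutpoints and $\alpha\ge(k-1)/(2k)$.* Bins that straddle a cutpoint may have means of the wrong sign. We cancel their effect by Richardson extrapolation. Put

$$\delta=\min\{1/(4J),\ 1/(n'\rho^2)\},\qquad \nu=n'\delta,\qquad \xi=\nu\rho^2\le1,$$

and $M=\lfloor\ell/(2\delta)\rfloor-1$. By (5.1),

$$M\xi^k\ge cA^2\log(e/\rho). \tag{5.3}$$

Let $I'$ be the interval of length $2M\delta$ concentric with $I$. For $t\in I'$ and $h\in\{\delta,2\delta\}$, let $\bar g_h(t)$ be the average of $g$ over the window of length $h$ centred at $t$. Let $T_h(t)$ be the statistic $T$ for this window, where for $h=2\delta$ each point is first deleted with probability $1/2$. Then $ET_h(t)=Q(\bar g_h(t))$, with the same $Q$ for both lengths.

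Divide $I'$ into $M$ intervals of length $2\delta$, draw $t_i$ uniformly from the $i$th, and set

$$U_i=2T_\delta(t_i)-T_{2\delta}(t_i).$$

With independent randomizations, these variables satisfy the independence and second moment conditions of Lemma 2.3.

To evaluate their means, put $b(t)=2Q(\bar g_\delta(t))-Q(\bar g_{2\delta}(t))-Q(g(t))$. Recall that $|Q|\le K$ and $|Q'|\le K\sqrt\nu$. If $t$ is farther than $\delta$ from every cutpoint, then $|b(t)|\le K\sqrt\nu\,\delta^\alpha$.

Next let $\tau$ be a cutpoint with $[\tau-\delta,\tau+\delta]\subset I'$. There is no other cutpoint within $2\delta$ of $\tau$. Replacing $g$ there by the step function with values $y_\pm=g(\tau\pm)$ changes $b$ by at most $K\sqrt\nu\,\delta^\alpha$. For this step function and either value of $h$,

$$\int_{\tau-\delta}^{\tau+\delta}\{Q(\bar g_h)-Q(g)\}=h\Big\{\int_0^1Q\big(y_-+u(y_+-y_-)\big)\,du-\frac{Q(y_-)+Q(y_+)}2\Big\}.$$

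The right side is proportional to $h$, so the corresponding integral of $b$ vanishes.

At most two other cutpoints have $\delta$-neighbourhoods that meet $I'$. Each contributes at most $K\delta$ to $\int_{I'}|b|$. Together with (2.2), these estimates give

$$M^{-1}\sum_iEU_i\ge c\,\xi^{k/2}-K\sqrt\nu\,\delta^\alpha-K/M.$$

By (2.1), (5.3) and the condition on $\alpha$,

$$\sqrt\nu\,\delta^\alpha\le K\xi^{1/2}M^{-\alpha}\le KA^{-2\alpha}\xi^{1/2+k\alpha}\le KA^{-2\alpha}\xi^{k/2}.$$

Also $1/M\le KA^{-2}\xi^{k/2}$. For large $A$ we may therefore take $\sigma=c\xi^{k/2}$, and (5.3) is the required bound on $M\sigma^2$.

*Case 2: $L=2$.* Suppose that a block contains at most $J_0\ge1$ cutpoints. Choose the separating points equally spaced. This is a restriction only when $m=3$. In that case, if $u<u'$ are the two middle points of $S\cup S'$, take $u-3\rho$, $(u+u')/2$ and $u'+3\rho$.

Put $\Delta=\max\{\rho,r_m-r_1\}$, and divide the block into

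$$M=\big\lceil\max\{K_1J_0\Delta/\rho,\ n'\ell\Delta^2\}\big\rceil$$

equal bins, where $K_1$ is a large constant. Then $\nu=n'\ell/M$ satisfies $\nu\Delta^2\le1$. Let $U_i$ be the statistic $T$ of the $i$th bin.

In a bin without a cutpoint, $\bar g$ is within $2\rho$ of $S$. It is at least $\rho$ from every separating point, and at least $\Delta/4$ from all but one of them. Hence

$$Q(\bar g)\ge c(\rho/\Delta)(\nu\Delta^2)^{m/2}.$$

In any other bin, $\bar g$ is within $2\rho$ of the convex hull of $S$. If $\bar g<r_1$, then $S$ has a point below $r_1$, so $Q(\bar g)\ge0$. The same holds if $\bar g>r_m$. On $[r_1,r_m]$ we have $|Q|\le K(\nu\Delta^2)^{m/2}$.

The proportion of bins with a cutpoint is at most $\rho/(K_1\Delta)$. For large $K_1$ we may thus take $\sigma=c(\rho/\Delta)(\nu\Delta^2)^{m/2}$. Since $m\le3$ and $\Delta\ge\rho$,

$$M\sigma^2\ge c\,\frac{\rho^2\Delta^4(n\ell)^3}{M^2}\ge c\min\Big\{n\ell\rho^2,\ \frac{(n\ell\rho^2)^3}{J_0^2}\Big\}.$$

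For Theorem 3.2 take $J_0=J\ell+1$ and use (5.1). For Theorem 3.3 take $J_0=J$ and use (5.2). □

The lower bounds share one construction. Let $0<a\le1$ satisfy $e^{aL}\le B$. We compare two priors, under both of which $w$ takes its values among $e^{aj}$, $0\le j<L$.

- Under the first prior, $f\equiv1$, and we put $\eta=w$.
- Under the second prior, $f\propto e^{aD}$ for a function $0\le D\le1$, and we put $\tilde\eta=e^{aD}w$.

Consider a Poisson process with intensity $2n\eta$ or $2n\tilde\eta$. With probability tending to one it has at least $n$ points, and it then yields a sample from (1.1). Suppose that the $\chi^2$-divergence between the two mixed laws of this process is at most 1, so that their total variation distance is at most $1/2$. Suppose also that both priors give mass $1-o(1)$ to the family considered. Then the usual reduction to testing shows that the risk is at least $c$ times the smallest distance from 1 of a density under the second prior.

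For a number $0<D<1$, the points $e^{aj}$ and $e^{a(j+D)}$, $0\le j<L$, interlace. The divided difference on these $2L$ points annihilates polynomials of degree at most $k-1$, and its coefficients alternate in sign. Normalizing its positive and negative parts gives probability vectors $\pi^D$ and $\tilde\pi^D$ such that

$$\sum_j\pi_j^De^{aji}=\sum_j\tilde\pi_j^De^{a(j+D)i},\qquad 0\le i\le k-1. \tag{5.4}$$

Their entries are positive and smooth in $D$. For $D=0$ or $1$ the two sets have a common point, and we obtain (5.4) by putting all the mass there.

LEMMA 5.1. *Let $\eta,\tilde\eta$ be random functions with values in $[1,e^{aL}]$ on a cell of volume $v$, and suppose that $\xi=2nva^2\le1$. Suppose that $\eta$ is identically equal to some constant $y_0$ with probability at least $1/(2L)$. Put*

$$\Phi_i(t_1,\ldots,t_i)=E\prod_{l=1}^i(\tilde\eta(t_l)-y_0)-E\prod_{l=1}^i(\eta(t_l)-y_0).$$

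*If $|\Phi_i|\le\theta a^i$ for $1\le i\le k-1$, then the mixed Poisson laws on the cell satisfy*

$$\chi^2(\tilde P,P)\le K(\xi^k+\theta^2\xi).$$

PROOF. Let $P_0$ be the Poisson law with intensity $2ny_0$. Under $P_0$, the likelihood ratios for intensities $2n\eta_1$ and $2n\eta_2$ have inner product $\exp\{(2n/y_0)\int(\eta_1-y_0)(\eta_2-y_0)\}$. Since $P\ge P_0/(2L)$, expanding the exponential gives

$$\chi^2(\tilde P,P)\le2L\Big\|\frac{d\tilde P-dP}{dP_0}\Big\|^2_{L_2(P_0)}=2L\sum_{i\ge1}\frac{(2n/y_0)^i}{i!}\int\Phi_i^2.$$

Use the hypothesis for $i<k$, and the bound $|\Phi_i|\le2(Ka)^i$ for $i\ge k$. □

PROOF OF NECESSITY IN THEOREM 3.1(b). Suppose that $J_n^d\ge\beta n^{k/(k-1)}$ along a subsequence, for some $\beta>0$. Fix a small $a$. In this proof $s$ and $t$ denote values of the first coordinate. Take

$$D(t)=\tfrac14+\tfrac12(t-x_1)^2.$$

The density proportional to $e^{aD}$ belongs to $\mathcal F$. It is at a fixed positive distance from 1 in all three losses.

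Write $\pi(t)=\pi^{D(t)}$ and $\tilde\pi(t)=\tilde\pi^{D(t)}$. Regard them as laws on the points $y_j(t)=e^{aj}$ and $\tilde y_j(t)=e^{a(j+D(t))}$, respectively. By (5.4) they have the same orthonormal polynomials $p_0^t=1,p_1^t,\ldots,p_{L-1}^t$, which depend smoothly on $t$. For $s\le t$, define a kernel of the type studied by Lancaster (1958):

$$P_{s,t}(j,j')=\pi_{j'}(t)\big\{1+e^{-\lambda(t-s)}\Gamma_{s,t}(j,j')\big\},\qquad \Gamma_{s,t}(j,j')=\sum_{i=1}^{L-1}p_i^s(y_j(s))\,p_i^t(y_{j'}(t)).$$

Define $\tilde P_{s,t}$ in the same way from $\tilde\pi$ and $\tilde y$.

The polynomials form a basis on $L$ points, so $\Gamma_{s,s}(j,j')=1_{[j=j']}/\pi_j(s)-1$. By smoothness, for a sufficiently large $\lambda$ that does not depend on $n$,

$$\Gamma_{s,t}\ge-1-\lambda(t-s)\ge-e^{\lambda(t-s)},$$

and likewise for $\tilde\Gamma$. Both kernels are therefore nonnegative.

By orthonormality, $P_{s,t}$ maps 1 to 1 and $p_i^t$ to $e^{-\lambda(t-s)}p_i^s$ for $i\ge1$. Hence it is stochastic, satisfies the Chapman–Kolmogorov equations, and carries $\pi(s)$ to $\pi(t)$. It is smooth and equals the identity at $s=t$. It thus defines a Markov chain $j(t)$ with marginals $\pi(t)$ and bounded jump rates. In the same way $\tilde P$ defines a chain $\tilde j(t)$.

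Let $\Theta(t)$ be the matrix of multiplication by $y$ in the basis $(p_i^t)$ of $L_2(\pi(t))$. It is tridiagonal. For $t_1\le\cdots\le t_i$, the Markov property gives

$$E\prod_{l=1}^iy_{j(t_l)}(t_l)=\big[\Theta(t_1)E_1\Theta(t_2)\cdots E_{i-1}\Theta(t_i)\big]_{00},$$

where the $E_l$ are diagonal matrices that are the same for both chains. By (5.4), $\Theta(t)$ and its counterpart $\tilde\Theta(t)$ differ only in the entry $(L-1,L-1)$. A path of indices from 0 to 0 that uses this entry needs at least $2L-1=k$ factors $\Theta$. So the processes $y_{j(t)}(t)$ and $\tilde y_{\tilde j(t)}(t)$ have the same joint moments up to order $k-1$.

Put $G=\lfloor(\beta n^{k/(k-1)})^{1/d}/2\rfloor$, and divide $[0,1]^d$ into $G^d$ equal cubes. Independently on each cube, take $w=e^{aj(t)}$ under the first prior and $w=e^{a\tilde j(t)}$ under the second.

The number of jumps of the chains in each of the $G^{d-1}$ columns of cubes is dominated by a Poisson variable with fixed mean. Thus $w\in\mathcal W(2G)\subset\mathcal W(J_n)$ with probability tending to one. On a single cube the chain jumps with probability $O(1/G)$, so Lemma 5.1 applies for large $n$, with $\theta=0$ and $\xi=2na^2/G^d$. By independence of the cubes,

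$$1+\chi^2\le\exp(KG^d\xi^k)\le\exp(Ka^{2k}\beta^{1-k})\le2,$$

provided that $a$ was chosen small enough. The three risks are therefore bounded away from zero along the subsequence. □

PROOF OF THE LOWER BOUNDS IN THEOREMS 3.2 AND 3.3. For direct samples from the densities on $[0,1]$ with any fixed Hölder constant, the risk is at least $cn^{-\alpha/(2\alpha+1)}$ at a point and in $L_1$, and at least $c(\log n/n)^{\alpha/(2\alpha+1)}$ in sup-norm. See Khas'minskii (1978), Ibragimov and Has'minskii (1981) and Devroye and Györfi (1985). These classical bounds apply here, since $w\equiv1$ is allowed and $\mathcal F$ contains all densities with a sufficiently small Hölder constant.

A *zone* is an interval of length $\ell\le1/4$, divided into $M$ equal cells, on which a $(2/\ell)$-Lipschitz function $D$ is given. Independently on each cell, let $w=e^{aj}$. The index $j$ has law $\pi^D$ under the first prior and $\tilde\pi^D$ under the second, with $D$ evaluated at the centre of the cell.

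Freezing $D$ at the centre changes $\tilde\eta$ by at most $Ka/M$. By (5.4), Lemma 5.1 applies with $\theta=K/M$. If $\xi=2n\ell a^2/M\le1$, the laws on the zone therefore satisfy

$$1+\chi^2\le\exp\{K(M\xi^k+\xi)\}. \tag{5.5}$$

We use zones in two ways. In both, the densities belong to $\mathcal F$ when $a\le\varepsilon\ell^\alpha$ with $\varepsilon$ small.

(i) Place one zone in $[1/4,3/4]$ so that $x$ is not in its interior. Let $D$ be 0 to its left, 1 to its right, and linear across it. To the left, put $w=1$ under both priors. To the right, put $w=e^a$ under the first prior and $w=1$ under the second. Then $\eta=\tilde\eta$ outside the zone, so (5.5) bounds the whole divergence. The second density is at distance at least $ca$ from 1 in all three losses.

(ii) Place $p=\lfloor1/\ell\rfloor$ zones side by side, and let $D_z$ be the tent function of height one on zone $z$. Under the first prior use $\pi^{D_z}$ on each zone $z$, and put $w=1$ on the remainder. Under the second, choose $z$ uniformly, take $f\propto e^{aD_z}$, and use $\tilde\pi^{D_z}$ on that zone only. The $p$ likelihood ratios are independent under the first prior, so

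$$\chi^2\le p^{-1}\exp\{K(M\xi^k+\xi)\}. \tag{5.6}$$

Each of the $p$ densities is at distance at least $ca$ from 1 in sup-norm.

For Theorem 3.2(a), the family $\mathcal W_s(J)$ increases with $J$. Decreasing $J$ if necessary, we may assume that $N$ is at least a large constant. Let $\Lambda=\log(e+N)$ for the sup-norm, and $\Lambda=1$ for the other two losses. Put $\ell_0=(\Lambda/N)^{1/(2k\alpha+1)}$. It remains to show that the risk is at least $c\ell_0^\alpha$.

The definition of $\ell_0$ can be written as

$$(n\ell_0^{2\alpha+1})^k=\Lambda(J\ell_0)^{k-1}.$$

If $J\ell_0<\Lambda$, then $\ell_0^{2\alpha+1}<\Lambda/n$, and the classical bounds suffice.

Otherwise take $M=\lceil J\ell_0\rceil$, $\ell=M/J\le2\ell_0$ and $a=\varepsilon\ell_0^\alpha$. The cells have length $1/J$, so the weights belong to $\mathcal W_s(J)$. Furthermore,

$$\xi^k=(2\varepsilon^2)^k\frac{\Lambda}{J\ell_0}\le(2\varepsilon^2)^k,\qquad M\xi^k+\xi\le K\varepsilon^2\Lambda.$$

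For $\Lambda=1$, use (i) and (5.5). For the sup-norm, use (ii) and (5.6), noting that $\log p\ge c\Lambda$. In either case $\chi^2\le1$ for small $\varepsilon$, which proves Theorem 3.2(a).

For Theorem 3.3, the case $J=1$ follows from the classical bounds. For $J\ge2$, use (i) with

$$M=J-1,\qquad \ell=\min\{1/4,\ (J^{2/3}/n)^{1/(2\alpha+1)}\},\qquad a=\varepsilon\ell^\alpha.$$

The weights have at most $J$ cutpoints, and $\xi\le4\varepsilon^2J^{-1/3}$. Hence $M\xi^3+\xi\le K\varepsilon^2$, and (5.5) gives the left side of (3.4). □
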